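\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\begin{center}
{\Large\bf Escaping saddle points of $m$ smooth objectives with gradients:\\[3pt]
the complexity exponent is $m/2+O(1)$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Multiobjective gradient methods find Pareto critical points, which without convexity may be saddle points. Call a point $\delta$-optimal if no step of length at most $\delta$ lowers all objectives by $\delta^3$. We consider a fixed number $m\ge2$ of objectives on $\R^n$ with Lipschitz gradients and Hessians and a bounded level set, and we count exact evaluations of the objectives and their Jacobian. We give a randomized memory subspace algorithm that finds a $\delta$-optimal point, no worse than the starting point in any objective, with $O(\delta^{-3-m/2}\log^m(n/\delta))$ evaluations. For $m\ge4$, we prove that every randomized algorithm needs $\delta^{-(m-3)/2}$ evaluations for this task, up to logarithmic factors, in some dimension $n\le\delta^{-2m}$. The lower bound allows unlimited memory, nonmonotone steps and Hessian-vector products.
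\end{quote}

\section{Introduction}

A multiobjective optimization problem (in short, MOP) asks for the simultaneous minimization of functions $F_1,\dots,F_m$ on $\R^n$. The functions usually conflict, so one looks for a point at which they cannot all be lowered. Such a point is called weakly Pareto optimal.

For large $n$, methods that use only gradients are preferred. They include the steepest descent method \cite{FS}, conjugate gradient methods \cite{LP} and the memory gradient method of Chen, Yang and Zhao \cite{CYZ}, which reuses several earlier directions. Their convergence theory concerns the steepest descent direction $v(x)$, which vanishes exactly at the Pareto critical points. A point with $\|v(x)\|\le\varepsilon$ can be found with $O(\varepsilon^{-2})$ evaluations for every $m$ \cite{FVV}, and this order is optimal \cite{Sa}.

Peng, Zhang and Yao \cite{PZY} combined memory gradient directions with two nonmonotone line searches. Their stated aim is convergence to a weakly Pareto optimal point, while their theorems conclude that $\liminf_k\|v(x_k)\|=0$. For nonconvex objectives these are different goals, even locally. For example, the origin is Pareto critical for $F(s,t)=(s-t^2,-s-t^2)$, yet both objectives decrease along the $t$-axis. This raises the question whether a method that uses only gradients, with enough memory and with nonmonotone steps, can reach approximate local weak Pareto optimality, and at what cost.

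For $m=1$ the cost is small. Approximate second-order stationary points can be found with a number of gradients or Hessian-vector products that is a low-degree polynomial in the inverse accuracy and polylogarithmic in $n$ \cite{AABHM,CDHS,JGNKJ}. For a maximum of smooth functions, which is the scalar problem closest to (MOP), Cartis, Gould and Toint \cite{CGT} obtain second-order guarantees from full Hessians. Davis, D\'iaz and Drusvyatskiy \cite{DDD} use first-order information, but need the Moreau envelope to be smooth near approximately critical points. Checking second-order conditions under many constraints is NP-hard \cite{MK,NLR}, whereas quadratic problems with a fixed number of quadratic constraints can be solved in polynomial time \cite{Ba,Bi}. These results do not determine how many gradients are needed in high dimension.

We determine this number up to an absolute constant in the exponent. Assume that the gradients and Hessians are Lipschitz and that the initial level set is bounded. Call $x$ $\delta$-optimal if no step of length at most $\delta$ lowers all objectives by $\delta^3$. The following table gives the number of exact evaluations of $(F,JF)$ for randomized algorithms. It omits factors that depend only on $m$ or are polylogarithmic in $n/\delta$.
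\begin{center}
\begin{tabular}{lcc}
\hline
Task & Necessary ($m\ge4$) & Sufficient ($m\ge2$)\\
\hline
Tell a Pareto optimal point from a saddle & & \\
\quad point that is not $\delta$-optimal & $\delta^{-(m-3)/2}$ & $\delta^{-m/2}$\\
Find a $\delta$-optimal $x$ with $F(x)\le F(x_0)$ & $\delta^{-(m-3)/2}$ & $\delta^{-3-m/2}$\\
\hline
\end{tabular}
\end{center}
The upper bounds (Theorems \ref{th:step} and \ref{th:upper}) hold in every dimension and need no rank or complementarity condition. The lower bounds (Theorem \ref{th:lower}) hold in some dimension $n\le\delta^{-2m}$ and rest on no complexity-theoretic assumption. Thus the polylogarithmic dependence on $n$ extends to any fixed number of objectives. However, the exponent of the accuracy must grow like $m/2$, whereas for Pareto criticality it does not depend on $m$.

Several tools come from earlier work. Minimization over the span of stored directions goes back to the supermemory gradient method \cite{CL}, and randomly started Krylov spaces for one nonconvex quadratic are analysed in \cite{CD}. Our recursion for the directions is the one used for multiparameter moment matching \cite{DSCLW}. We use Saad's block Lanczos argument \cite{Sd}, and the orthogonality argument behind the convexity of the joint essential numerical range \cite{LiP}. The lower bound uses a spiked tensor model in the spirit of \cite{RM}, and builds on the approach of Simchowitz, El Alaoui and Recht \cite{SER} to one spiked matrix. The main new steps are Lemmas \ref{le:structure}, \ref{le:hide} and \ref{le:gadget}.

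Section 2 collects definitions and known facts. Section 3 describes the algorithm, and Section 4 bounds its complexity. The lower bound is proved in Section 5, and Section 6 concludes.

\section{Preliminaries}

We write $\Xi_m=\{1,\dots,m\}$ and $e=(1,\dots,1)^\top$, and $\Delta_m$ is the unit simplex of $\R^m$. Inequalities between vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The eigenvalues of a symmetric matrix $H$ are $\sigma_1(H)\le\sigma_2(H)\le\cdots$. For any family $(H_i)$ of matrices, vectors or functions, we put $H_\lambda=\sum_i\lambda_iH_i$. Constants $c_m,C_m>0$ depend only on $m$.

We study
\begin{equation}\label{mop}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^\top,
\end{equation}
where $m\ge2$ and each $F_i$ is twice continuously differentiable. The Jacobian of $F$ is $JF$.

\head{Definition 2.1} A point $x$ is \emph{Pareto optimal} if no $y$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is \emph{(locally) weakly Pareto optimal} if no $y$ (in some neighbourhood of $x$) satisfies $F(y)<F(x)$.

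\head{Definition 2.2} Let $\psi(x,d)=\max_i\ip{\nabla F_i(x)}{d}$, and let $v(x)$ minimize $\psi(x,d)+\frac12\|d\|^2$ over $d\in\R^n$. A point $x$ is \emph{Pareto critical} if $v(x)=0$. A Pareto critical point $x$ is a \emph{strict saddle point} if there are $c>0$ and $y_j\to x$, $y_j\ne x$, with $F(y_j)\le F(x)-c\|y_j-x\|^2e$.

\medskip
We recall that $\psi(x,v(x))=-\|v(x)\|^2$; see \cite{FS,PZY}.

\head{Definition 2.3} A point $x$ is \emph{$\delta$-optimal} if there is no $y$ with
\[
\|y-x\|\le\delta\quad\text{and}\quad F(y)\le F(x)-\delta^3e .
\]

A locally weakly Pareto optimal point is $\delta$-optimal for all small $\delta$. A strict saddle point fails to be $\delta$-optimal for arbitrarily small $\delta$. If $m=1$ and the Hessian is $1$-Lipschitz, then by Taylor's formula the usual conditions $\|\nabla F(x)\|\le\varepsilon$ and $\nabla^2F(x)\succeq-\sqrt\varepsilon I$ imply $\delta$-optimality with $\delta=2\sqrt\varepsilon$.

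\head{Definition 2.4} A \emph{query} at $x$ returns $F(x)$ and $JF(x)$ exactly. An \emph{extended query} at $(x,w)$ also returns $\nabla^2F_i(x)w$ for all $i$. An \emph{algorithm} chooses each query, and its output, as a measurable function of the earlier answers and a random seed. Its cost is the number of queries.

\medskip
For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Let $T_J$ be the Chebyshev polynomial of degree $J$. It is bounded by $1$ in absolute value on $[-1,1]$ and increases on $[1,\infty)$.

\begin{proposition}\label{pr:cheb}
If $0<\gamma\le1$, then $T_J(1+\gamma)\ge2^{J\sqrt\gamma-1}$. If $|c|\le3$, then $\|T_J(c-\cdot)\|_1\le9^J$.
\end{proposition}
\begin{pf}
For $t\ge1$ we have $T_J(t)\ge\frac12(t+\sqrt{t^2-1})^J$, and $1+\sqrt\gamma\ge2^{\sqrt\gamma}$. The second claim follows by induction from $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$.
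\end{pf}

A \emph{GOE matrix} of order $D$ is a random symmetric matrix with density proportional to $\exp(-D\|G\|_F^2/4)$. Its entries have variance $1/D$ off the diagonal and $2/D$ on it.

\begin{proposition}[{\cite[Theorem II.11]{DS}}]\label{pr:goe}
A GOE matrix $G$ of order $D$ satisfies $\Pb(\sigma_D(G)\ge2+t)\le\exp(-Dt^2/4)$ for all $t>0$.
\end{proposition}

\section{A multiobjective memory subspace algorithm}

When $v(x_k)$ is small, the algorithm stores directions made from differences of gradients. It then minimizes a quadratic model over their span. The directions are indexed by multi-indices $a\in\{0,1,2,\dots\}^m$. We write $|a|=\sum_ia_i$, and $e_i$ is the $i$th unit vector.

\head{Algorithm 3.1: Memory subspace algorithm}

\head{Step 0.} Choose $x_0\in\R^n$ and $\delta,\alpha\in(0,\frac12]$. Set $k:=0$ and
\begin{gather*}
\gamma=\frac{\delta}{30},\qquad \alpha'=\frac{\alpha\delta^3}{3},\qquad r=3m+3,\qquad b=(m+1)r,\\
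K=\Big(\frac{bn(3m/\gamma)^m}{\alpha'}\Big)^2,\qquad
J=\Big\lceil\gamma^{-1/2}\log_2\frac{16rK}{\gamma}\Big\rceil,\qquad
h=\frac{\gamma}{28\cdot36^J\,rK\sqrt{m+b}} .
\end{gather*}

\head{Step 1.} If $\|v(x_k)\|>\delta^2$, set $x_{k+1}=x_k+v(x_k)$ and go to Step 5.

\head{Step 2.} Put $g_i=\nabla F_i(x_k)/\delta$, $\widetilde H_i(0)=0$ and
\[
\widetilde H_i(z)=\frac{\|z\|}{h}\Big(\nabla F_i\big(x_k+hz/\|z\|\big)-\nabla F_i(x_k)\Big),\qquad z\ne0 .
\]
Draw a new $n\times b$ matrix $\Omega$ with independent standard normal entries. Let $S_0$ be the span of $g_1,\dots,g_m$ and the columns of $\Omega$. For each vector $w$ of an orthonormal basis of $S_0$, compute
\begin{equation}\label{rec}
z_0=w,\qquad z_a=\sum_{i:\,a_i>0}\widetilde H_i(z_{a-e_i})\qquad(1\le|a|\le J).
\end{equation}
Let $S$ be the span of all these vectors.

\head{Step 3.} Let $\widehat H_i:S\to\R^n$ be the linear map that agrees with $\widetilde H_i$ on a fixed orthonormal basis of $S$. Compute a global minimizer $d_k$ of
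\[
\max_{i\in\Xi_m}\Big\{\ip{g_i}{d}+\tfrac12\ip{\widehat H_id}{d}\Big\}\quad\text{over }d\in S,\ \|d\|\le1 .
\]

\head{Step 4.} If $F(x_k+\delta d_k)\le F(x_k)-\frac12\delta^3e$, set $x_{k+1}=x_k+\delta d_k$. Otherwise STOP and output $x_k$.

\head{Step 5.} Set $k:=k+1$ and go to Step 1.

\head{Remark 3.1} The products of at most $J$ Hessians applied to one vector may span a space of dimension exponential in $J$. Recursion \eqref{rec} keeps only the $\binom{J+m}{m}$ symmetrized products. The lemmas below show that these suffice.

\head{Remark 3.2} The algorithm is designed to save queries. It assumes exact arithmetic, and $h$ is very small. The minimization in Step 3 needs no query. It is a problem with $m+1$ quadratic constraints, of the type treated in \cite{Bi}.

\medskip
For the rest of this section, fix vectors $g_i$, symmetric matrices $H_i$ and maps $\widetilde H_i$ such that
\begin{equation}\label{data}
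\|H_i\|\le1,\qquad\|\widetilde H_i(z)-H_iz\|\le h\|z\|\quad\text{for all }z .
\end{equation}
For a subspace $V$, put
\[
q_i(d)=\ip{g_i}{d}+\tfrac12\ip{H_id}{d},\qquad
\val(V)=\min_{d\in V,\ \|d\|\le1}\ \max_iq_i(d).
\]
The first lemma says that $S$ nearly contains the Krylov spaces of all the matrices $H_\lambda$.

\begin{lemma}\label{le:poly}
For $\lambda\in\Delta_m$, $w\in S_0$ and every polynomial $f$ of degree at most $J$,
\[
\dist(f(H_\lambda)w,S)\le h\,2^J\sqrt{m+b}\;\|f\|_1\|w\| .
\]
\end{lemma}
\begin{pf}
First let $w$ be one of the basis vectors. Put $y_j=\sum_{|a|=j}\lambda^az_a\in S$ and $t_j=\sum_{|a|=j}\lambda^a\|z_a\|$, where $\lambda^a=\prod_i\lambda_i^{a_i}$. By \eqref{rec},
\[
y_{j+1}=\sum_i\lambda_i\sum_{|a|=j}\lambda^a\widetilde H_i(z_a).
\]
By \eqref{rec} and \eqref{data}, $t_{j+1}\le2t_j$ and $\|y_{j+1}-H_\lambda y_j\|\le ht_j\le h2^j$. Hence $\|y_j-H_\lambda^jw\|\le h2^j$. The general case follows by linearity, since $\dim S_0\le m+b$.
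\end{pf}

The multipliers of a minimizer of $\max_iq_i$ may give a matrix with many eigenvalues near zero, and then a Krylov space need not contain that minimizer. We therefore construct a near minimizer in two parts. One part solves a linear system with few small eigenvalues. The other can be chosen from any sufficiently rich subspace.

\begin{lemma}\label{le:structure}
Let $n>b$. There are $d^*\in\R^n$ with $\|d^*\|\le1$, $\lambda^*\in\Delta_m$ and $\nu\ge0$ such that
\begin{equation}\label{kkt}
(H_{\lambda^*}+\nu I)d^*=-g_{\lambda^*},\qquad\sigma_{b+1}(H_{\lambda^*})+\nu\ge\gamma ,
\end{equation}
and such that $\val(V)\le\val(\R^n)+4\gamma$ for every subspace $V$ that contains $g_1,\dots,g_m$ and has the following properties:

(a) $\dist(d^*,V)\le\gamma$;

(b) for every $\lambda\in\Delta_m$, $V$ contains an $r$-dimensional subspace on which $\ip{H_\lambda u}{u}\le(\sigma_r(H_\lambda)+4\gamma)\|u\|^2$.
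\end{lemma}
\begin{pf}
Define
\[
s(\lambda)=\min\{0,\sigma_r(H_\lambda)-\gamma\},\qquad
\Psi(d)=\max_{\lambda\in\Delta_m}\Big\{q_\lambda(d)+\tfrac12(1-\|d\|^2)s(\lambda)\Big\}.
\]
Let $d^*$ minimize $\Psi$ on the unit ball. Since $s\le0$, we have $\Psi(d^*)\le\val(\R^n)$.

Let $\mathcal C$ be the convex hull of the pairs $(\lambda,s(\lambda))$ for which $\lambda$ attains the maximum at $d^*$. The compact convex set $\{g_\lambda+H_\lambda d^*-sd^*:(\lambda,s)\in\mathcal C\}$ meets the ray $\{-td^*:t\ge0\}$. Otherwise, separation would give a vector $y$ that has negative inner product with the whole set and satisfies $\ip{y}{d^*}\le0$. After subtracting a small positive multiple of $d^*$, it would be a feasible direction, and $\Psi$ would decrease along it by Danskin's theorem.

Thus the equation in \eqref{kkt} holds with $\nu=t-s^*\ge0$ for some $t\ge0$ and $(\lambda^*,s^*)\in\mathcal C$. The set $\mathcal C$ lies in an affine space of dimension $m$. By Carath\'eodory's theorem, $H_{\lambda^*}-s^*I$ is a convex combination of $m+1$ matrices $H_\lambda-s(\lambda)I$. The quadratic form of each is at least $\gamma\|\cdot\|^2$ on a subspace of codimension $r-1$. These subspaces intersect in codimension at most $b$, so the Courant--Fischer theorem gives the inequality in \eqref{kkt}.

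Now let $V$ be as stated, and let $d'$ be the orthogonal projection of $d^*$ onto $V$. Since $g_i\in V$, property (a) gives $q_i(d')\le q_i(d^*)+\gamma$. Put $\mu=1-\|d^*\|^2$. Let $\mathcal U$ be the compact set of all $u\in V$ with $\|u\|\le1$ that are orthogonal to the $2m+1$ vectors $d'$, $g_i$ and $H_id'$. Define
\[
\phi_i(u)=q_i(d^*)+\tfrac\mu2\ip{H_iu}{u}-\Psi(d^*)-3\gamma ,
\]
and let $u$ minimize $\sum_i\max\{\phi_i,0\}^2$ on $\mathcal U$. We claim that the minimum is zero.

Suppose not. Let $\lambda\in\Delta_m$ be proportional to $(\max\{\phi_i(u),0\})_i$, so that $\phi_\lambda(u)>0$. There is $u'\in\mathcal U$, orthogonal to $u$ and to all $H_iu$, with
\[
\ip{H_\lambda u'}{u'}\le s(\lambda)+5\gamma .
\]
Indeed, if $s(\lambda)=0$ we take $u'=0$. Otherwise we take a unit vector in the subspace given by (b), which is possible because there are only $3m+2<r$ orthogonality conditions. By the definition of $\Psi$, we have $\phi_\lambda(u')\le0$. For $0\le t\le1$, the vector $u_t=\sqrt{1-t}\,u+\sqrt t\,u'$ lies in $\mathcal U$, and
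\[
\phi_i(u_t)=(1-t)\phi_i(u)+t\phi_i(u').
\]
The derivative of $\sum_i\max\{\phi_i(u_t),0\}^2$ at $t=0$ is a positive multiple of $\phi_\lambda(u')-\phi_\lambda(u)<0$. This contradiction proves the claim.

Finally, $d=d'+\sqrt\mu\,u$ lies in $V$, has norm at most $1$, and satisfies
\[
q_i(d)=q_i(d')+\tfrac\mu2\ip{H_iu}{u}\le\Psi(d^*)+4\gamma\qquad(i\in\Xi_m).
\]
\end{pf}

\begin{lemma}\label{le:random}
With probability at least $1-\alpha'$, we have $\val(S)\le\val(\R^n)+4\gamma$.
\end{lemma}
\begin{pf}
If $n\le b$, then $S=\R^n$ almost surely. Let $n>b$, and fix $d^*,\lambda^*,\nu$ as in Lemma \ref{le:structure}. They do not depend on $\Omega$. Let $\mathcal N$ consist of $\lambda^*$ and the points of $\Delta_m$ whose coordinates are multiples of $1/\lceil m/\gamma\rceil$. Then $|\mathcal N|+1\le(3m/\gamma)^m$, and every point of $\Delta_m$ is within $\ell_1$-distance $\gamma$ of $\mathcal N$.

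For $\lambda\in\mathcal N$, let the columns of $U_\lambda$ be orthonormal eigenvectors for the $b$ smallest eigenvalues of $H_\lambda$. Then $U_\lambda^\top\Omega$ is a standard Gaussian $b\times b$ matrix. The norm of each row of its inverse is distributed as the reciprocal of the absolute value of a standard normal variable. Hence
\[
\Pb\big(\|(U_\lambda^\top\Omega)^{-1}\|>\sqrt K\big)\le b^{3/2}/\sqrt K .
\]
Markov's inequality gives $\Pb(\|\Omega\|>\sqrt K)\le\sqrt{bn/K}$. Both bounds are at most $bn/\sqrt K$. So the following holds with probability at least $1-\alpha'$:
\begin{equation}\label{match}
\text{for all }\lambda\in\mathcal N\text{ and }\|y\|\le1\text{ there is }w\in S_0\text{ with }U_\lambda^\top w=U_\lambda^\top y,\ \|w\|\le K .
\end{equation}
We assume \eqref{match} and verify (a) and (b) for $V=S$. By Proposition \ref{pr:cheb} and Step 0,
\begin{equation}\label{errors}
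\frac{2K}{T_J(1+\gamma)}\le\frac{\gamma}{4r},\qquad 7h\,36^JK\sqrt{m+b}=\frac{\gamma}{4r}.
\end{equation}

\emph{Property (a).} Write $H=H_{\lambda^*}$ and $\sigma=\sigma_{b+1}(H)$, and take $w$ from \eqref{match} with $y=d^*$. Put
\[
f(t)=\frac{T_J(1+\sigma-t)}{T_J(1+\sigma+\nu)},\qquad \bar f(t)=\frac{1-f(t)}{t+\nu}.
\]
Since $f(-\nu)=1$, $\bar f$ is a polynomial. By \eqref{kkt},
\begin{equation}\label{split}
d^*=f(H)(d^*-w)+f(H)w-\bar f(H)g_{\lambda^*}.
\end{equation}
The vector $d^*-w$ is a combination of eigenvectors with eigenvalues in $[\sigma,1]$. So the first term of \eqref{split} has norm at most $2K/T_J(1+\gamma)$.

For the other two terms, note that $\|f\|_1\le9^J$, $\|g_{\lambda^*}\|\le1+\nu$ and
\[
(1+\nu)\|\bar f\|_1\le6\cdot18^J .
\]
For $\nu\le2$, the last bound holds because $\|(t^j-(-\nu)^j)/(t+\nu)\|_1\le2^j$. For $\nu>2$, it follows from $(\nu-1)\|\bar f\|_1\le\|1-f\|_1$. Lemma \ref{le:poly} and \eqref{errors} now give $\dist(d^*,S)\le\gamma/(2r)$.

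\emph{Property (b).} First let $\lambda\in\mathcal N$. Write $H=H_\lambda$ and $\sigma_j=\sigma_j(H)$, and let $u_j$ be the corresponding columns of $U_\lambda$. For $j\le r$, take $w_j$ from \eqref{match} with $y=u_j$, and put
\[
f_j(t)=T_J(1+\gamma+\sigma_j-t)/T_J(1+\gamma).
\]
Let $y_j$ be the projection of $f_j(H)w_j$ onto the span of the eigenvectors with eigenvalues at most $\sigma_r+\gamma$. Then $\|f_j(H)w_j-y_j\|\le K/T_J(1+\gamma)$. By Lemma \ref{le:poly} and \eqref{errors}, there is $\tilde y_j\in S$ with $\|\tilde y_j-y_j\|\le\gamma/(2r)$.

The matrix $(\ip{y_j}{u_l})_{j,l\le r}$ is the identity. Hence, for $0\ne c\in\R^r$, the vectors $y=\sum c_jy_j$ and $\tilde y=\sum c_j\tilde y_j$ satisfy $\|y\|\ge\|c\|$ and $\|\tilde y-y\|\le\gamma\|y\|/4$. So $\tilde y\ne0$, and the Rayleigh quotients of $y$ and $\tilde y$ differ by at most $\gamma$. The $\tilde y_j$ therefore span an $r$-dimensional space on which the Rayleigh quotient is at most $\sigma_r+2\gamma$.

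Passing from $\mathcal N$ to an arbitrary $\lambda\in\Delta_m$ changes $H_\lambda$, and hence $\sigma_r(H_\lambda)$, by at most $\gamma$. This proves (b), and Lemma \ref{le:structure} applies.
\end{pf}

\section{Complexity of the memory subspace algorithm}

We make the following assumptions.

\head{(A1)} The level set $\mathcal L=\{x:F(x)\le F(x_0)\}$ is bounded, and $F\ge F(x_0)-e$ on $\mathcal L$.

\head{(A2)} For each $i$, the maps $\nabla F_i$ and $\nabla^2F_i$ are $1$-Lipschitz on $\R^n$.

\head{Remark 4.1} The unit constants are a normalization. Any problem with a bounded level set and globally Lipschitz gradients and Hessians satisfies (A1) and (A2) after $F$ is divided by a constant.

\medskip
We first bound the cost of leaving one point.

\begin{theorem}\label{th:step}
Assume (A2). One pass through Steps 2--4, started at any point $x_k$, uses at most
\[
C_m\,\delta^{-m/2}\log^m\frac{n}{\alpha\delta}
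\]
queries. If $x_k$ is not $\delta$-optimal, then the step is accepted with probability at least $1-\alpha'$. If $x_k$ is weakly Pareto optimal, it is never accepted.
\end{theorem}
\begin{pf}
One query gives $\widetilde H_i(z)$ for all $i$. So the pass uses at most $2(m+b)\binom{J+m}{m}+2$ queries, and $J\le C_m\delta^{-1/2}\log(n/(\alpha\delta))$.

By (A2), condition \eqref{data} holds with $H_i=\nabla^2F_i(x_k)$, and
\begin{equation}\label{taylor}
|F_i(x_k+\delta d)-F_i(x_k)-\delta^2q_i(d)|\le\delta^3/6\qquad(\|d\|\le1).
\end{equation}
If $x_k$ is not $\delta$-optimal, this gives $\val(\R^n)\le-5\delta/6$. On $S$, the norm of $\widehat H_i-H_i$ is at most $h\sqrt n\le\gamma$. By Lemma \ref{le:random}, with probability at least $1-\alpha'$,
\[
\max_iq_i(d_k)\le\val(S)+\gamma\le-5\delta/6+5\gamma=-2\delta/3 .
\]
Then \eqref{taylor} shows that the step is accepted. The last assertion is immediate from Step 4.
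\end{pf}

\begin{theorem}\label{th:upper}
Assume (A1), (A2) and $m\ge2$. Algorithm 3.1 stops after at most
\[
C_m\,\delta^{-3-m/2}\log^m\frac{n}{\alpha\delta}
\]
queries. Its output $x$ satisfies $F(x)\le F(x_0)$ and $\|v(x)\|\le\delta^2$, and it is $\delta$-optimal with probability at least $1-\alpha$.
\end{theorem}
\begin{pf}
By (A2), a move in Step 1 lowers every objective by at least $\frac12\|v(x_k)\|^2>\frac12\delta^4$. A move in Step 4 lowers every objective by at least $\frac12\delta^3$. By (A1), there are at most $2\delta^{-4}$ moves of the first kind and at most $3\delta^{-3}$ passes through Steps 2--4. The query bound follows from Theorem \ref{th:step}, since $4\le3+m/2$. Given the past, each pass stops at a point that is not $\delta$-optimal with probability at most $\alpha'$. The total probability of this is at most $3\delta^{-3}\alpha'=\alpha$.
\end{pf}

\section{A lower bound for all gradient algorithms}

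We now show that the coefficient $\frac12$ of $m$ in these exponents cannot be reduced.

\begin{theorem}\label{th:lower}
Let $m\ge4$, and let $\delta>0$ be sufficiently small in terms of $m$. There are a dimension $n\le\delta^{-2m}$ and a family of $C^\infty$ problems \eqref{mop} on $\R^n$ with the following properties. Each problem satisfies (A1) and (A2) with $x_0=0$, and its objectives are quadratic forms on the unit ball. For every randomized algorithm that makes at most
\[
T=c_m\big(\delta^{1/2}\log^3(1/\delta)\big)^{-(m-3)}
\]
extended queries, the following statements hold.

(i) If it outputs a point $x$, then on some problem of the family, with probability at least $0.9$, the point $x$ violates $F(x)\le F(x_0)+\delta^3e$ or is not $\delta$-optimal.

(ii) If it outputs ``optimal'' or ``saddle'', then on some problem of the family it errs with probability greater than $1/3$. In that problem, $x_0$ is either Pareto optimal or a strict saddle point that is not $\delta$-optimal.
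\end{theorem}

From now on $k=m-2$. The proof uses $k$ groups of $M$ random matrices, where $M$ is close to $\delta^{-1/2}$. For one hidden choice of a matrix from each group, the sum has an unusually large eigenvalue. We show that finding it takes of order $M^k$ matrix-vector products. We then encode all $M^k$ choices in only $k+2$ objectives.

Let $M$ be an integer that is sufficiently large in terms of $k$, and put
\[
D=M^{4k+3},\qquad\ell=\lceil k\ln M\rceil,\qquad\theta=1+\frac2\ell\le2,\qquad\tau=\frac1{5\ell^2}.
\]
Let $\mathcal I=\Xi_k\times\Xi_M$. Let $\mathcal P\subset\R^{\mathcal I}$ be the set of unit vectors $k^{-1/2}\sum_{i=1}^ke_{(i,a_i)}$ with $a_1,\dots,a_k\in\Xi_M$. Take independent GOE matrices $G_\iota$, $\iota\in\mathcal I$, of order $D$. Independently of them and of each other, take $p$ uniform in $\mathcal P$ and $u\sim N(0,I_D/D)$. We compare the two laws
\[
\Pb_0:\ B_\iota=G_\iota,\qquad\qquad\Pb_1:\ B_\iota=G_\iota+\theta p_\iota uu^\top .
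\]

A \emph{probing strategy} of length $N$ chooses orthonormal vectors $\varphi_1,\dots,\varphi_N\in\R^D$. After choosing $\varphi_t$, it receives $B_\iota\varphi_t$ for all $\iota$. Each $\varphi_t$ is a deterministic measurable function of the earlier answers. The \emph{transcript} is the list of vectors and answers. Let $P_t$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_t$, and put
\[
w_{t\iota}=(I-P_t)B_\iota\varphi_t,\qquad d_{t\iota}=\ip{\varphi_t}{B_\iota\varphi_t}.
\]
Let $U=[\varphi_1,\dots,\varphi_N]$ and $W_\iota=[w_{1\iota},\dots,w_{N\iota}]$, and let $W$ consist of all the $W_\iota$ side by side. The matrices $A_\iota=U^\top W_\iota$ are strictly lower triangular, and
\begin{equation}\label{compress}
U^\top B_\iota U=A_\iota+A_\iota^\top+\operatorname{diag}(d_{1\iota},\dots,d_{N\iota}),\qquad
(I-P_N)B_\iota U=(I-P_N)W_\iota .
\end{equation}

\begin{lemma}\label{le:null}
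Suppose that a strategy of length $N\le\sqrt D$ probes $j$ independent GOE matrices of order $D$. Given the transcript, their compressions to the range of $I-P_N$ are independent, with density proportional to $\exp(-D\|\cdot\|_F^2/4)$. For every $\zeta>0$, with probability at least $1-5j^2N^2/(D\zeta^2)$,
\begin{equation}\label{regular}
\|W^\top W-I\|\le\zeta,\qquad\sum_{t,\iota}d_{t\iota}^2\le\zeta^2 .
\end{equation}
\end{lemma}
\begin{pf}
The GOE law is orthogonally invariant, and the entries on and above the diagonal are independent. Induction on $t$ therefore gives the first claim. It also shows that, given the first $t-1$ answers, the variables $w_{t\iota}\sim N(0,(I-P_t)/D)$ and $d_{t\iota}\sim N(0,2/D)$ are independent. So each off-diagonal entry of $W^\top W-I$ has second moment at most $1/D$. A diagonal entry has second moment $(2(D-t)+t^2)/D^2\le3/D$. Apply Markov's inequality to $\|W^\top W-I\|_F^2+\sum d_{t\iota}^2$.
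\end{pf}

\begin{lemma}\label{le:spike}
With probability at least $0.99$, all of the following hold:

(a) $\|u\|^2\le2$ and $\|G_\iota\|\le3$ for all $\iota$, so that $\|B_\iota\|\le7$ under both laws;

(b) $\sigma_D(G_{p'})\le2+\tau/2$ for all $p'\in\mathcal P$;

(c) $\sigma_D(G_p+\theta uu^\top)\ge2+4\tau$.
\end{lemma}
\begin{pf}
We show that each failure probability tends to zero as $M\to\infty$. Each $G_{p'}$ is a GOE matrix, and $\|u\|^2$ has mean $1$ and variance $2/D$. So (a) and (b) follow from Proposition \ref{pr:goe}, a union bound and Chebyshev's inequality.

For (c) we tridiagonalize, as in \cite{Tr}. Condition on $(p,u)$, and probe the single matrix $G_p$ for $\ell$ steps with $\varphi_1=u/\|u\|$ and $\varphi_{t+1}=w_t/\|w_t\|$. Take $\zeta=\tau/5$. With probability $1-O(\ell^6/D)$, both \eqref{regular} and $\|u\|^2\ge1-\zeta$ hold. Then $U^\top G_pU$ is tridiagonal, with diagonal entries within $\zeta$ of $0$ and adjacent entries within $\zeta$ of $1$. For $\xi=(\ell,\ell-1,\dots,1)^\top$ we have
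\[
2\sum_{t<\ell}\xi_t\xi_{t+1}+\theta\xi_1^2=2\|\xi\|^2-(\ell^2+\ell)+\theta\ell^2=2\|\xi\|^2+\ell\ge(2+\ell^{-2})\|\xi\|^2 .
\]
So the Rayleigh quotient of $G_p+\theta uu^\top$ at $U\xi$ is at least $2+5\tau-5\zeta=2+4\tau$.
\end{pf}

We will see that $(I-\theta A_p)^{-1}$ measures how much a strategy amplifies the hidden vector $u$. The next lemma bounds this matrix for most $p$.

\begin{lemma}\label{le:resolvent}
Let $N\le10^{-5}(M/2)^k$, and let $A_\iota$ be fixed $N\times N$ matrices with $\sum_\iota A_\iota A_\iota^\top\preceq(1+1/\ell)I$. Then $\|(I-\theta A_p)^{-1}\|\le26\ell$ with probability at least $0.99$ over $p$.
\end{lemma}
\begin{pf}
Let $p'$ be an independent copy of $p$. Given $p$, the variable $k\ip{p}{p'}$ is binomial with parameters $k$ and $1/M$. Since $(j/k)^\ell\le\exp(-(k-j)\ell/k)\le M^{j-k}$,
\[
\E_{p'}\ip{p}{p'}^\ell\le\sum_{j=0}^k\binom kjM^{-j}M^{j-k}=(2/M)^k=:\mu .
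\]
For a tensor $\mathsf T$ of order $\ell$, put $f(p)=\ip{\mathsf T}{p^{\otimes\ell}}$. We use the Cauchy--Schwarz inequality, and then $\ip{p}{p'}\ge0$ together with $2f(p)f(p')\le f(p)^2+f(p')^2$. This gives
\[
\E f^2=\ip{\mathsf T}{\E[f(p)p^{\otimes\ell}]}
\le\|\mathsf T\|_F\Big(\E\big[f(p)f(p')\ip{p}{p'}^\ell\big]\Big)^{1/2}
\le\|\mathsf T\|_F(\mu\,\E f^2)^{1/2}.
\]
So $\E f^2\le\mu\|\mathsf T\|_F^2$. Applying this to each entry of $A_p^\ell$, we get
\[
\E\|A_p^\ell\|_F^2\le\mu\sum_{\iota_1,\dots,\iota_\ell}\|A_{\iota_1}\cdots A_{\iota_\ell}\|_F^2\le\mu N(1+1/\ell)^\ell\le3\cdot10^{-5}.
\]
Hence $\|A_p^\ell\|\le1/16$ with probability at least $0.99$. In that case $\|(\theta A_p)^\ell\|\le\frac12$, because $\theta^\ell<8$. Also $\|A_p\|^2\le1+1/\ell$, so $\|(\theta A_p)^j\|\le13$ for $j<\ell$. The claim follows from
\[
(I-\theta A_p)^{-1}=\big(I-(\theta A_p)^\ell\big)^{-1}\sum_{j=0}^{\ell-1}(\theta A_p)^j .
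\]
\end{pf}

\begin{lemma}\label{le:hide}
For every probing strategy of length $N\le10^{-5}(M/2)^k$ and every event $\mathcal T$ determined by its transcript,
\[
\Pb_1\big(\mathcal T\text{ and }\|P_Nu\|^2\le\tau/4\big)\ge\Pb_0(\mathcal T)-0.04 .
\]
\end{lemma}
\begin{pf}
Put $R_0=10^5\ell^2N$ and $\zeta=1/(600R_0)$. Since $N\le M^k$ and $D=M^{4k+3}$, for large $M$ we have
\[
\frac{5(kM)^2N^2}{D\zeta^2}\le0.01,\qquad3\zeta R_0+\frac{17R_0^2}{D}\le0.01,\qquad\frac{R_0}{D}\le\frac\tau4 .
\]
In particular, \eqref{regular} holds with $\Pb_0$-probability at least $0.99$.

As laws of $(B,p,u)$, $\Pb_1$ has the density
\[
\Lambda=\exp\Big(\frac{D\theta}{2}\ip{u}{B_pu}-\frac{D\theta^2}{4}\|u\|^4\Big)
\]
with respect to $\Pb_0$. Write $\sqrt D\,u=U\xi+\eta$, where $\eta$ lies in the range of $I-P_N$. Under $\Pb_0$ and given the transcript, $\xi$ and $\eta$ are standard normal vectors of dimensions $N$ and $D-N$. They are independent of each other, of $p$ and of the compressions in Lemma \ref{le:null}. Put
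\[
c=(I-P_N)W_p\xi,\qquad s=\theta^2\|\xi\|^2/D .
\]
Given also $(p,u)$, the variable $\ip{\eta}{B_p\eta}$ is centred normal with variance $2\|\eta\|^4/D$. Integrating it out and using \eqref{compress}, we obtain
\[
\E_0[\Lambda\mid\text{transcript},p,u]
=\exp\Big(\frac\theta2\ip{U\xi}{B_pU\xi}+\theta\ip{\eta}{c}-\frac{\theta^2\|\xi\|^4}{4D}-\frac s2\|\eta\|^2\Big).
\]
The expectation over $\eta$ of the factors that contain $\eta$ is
\[
(1+s)^{-(D-N)/2}\exp\Big(\frac{\theta^2\|c\|^2}{2(1+s)}\Big)
\ge\exp\Big(-\frac{\theta^2}{2}\|\xi\|^2+\frac{\theta^2}{2}(1-s)\|c\|^2\Big).
\]

Fix a transcript that satisfies \eqref{regular}. We have $\|c\|^2=\|W_p\xi\|^2-\|A_p\xi\|^2$ and $W_p\xi=W(p\otimes\xi)$. Together with \eqref{compress}, this gives
\[
(1-\zeta)\|\xi\|^2-\|A_p\xi\|^2\le\|c\|^2\le2\|\xi\|^2,\qquad
\ip{U\xi}{B_pU\xi}\ge2\ip{\xi}{A_p\xi}-\zeta\|\xi\|^2 .
\]
Since $\theta\le2$, it follows that
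\begin{equation}\label{square}
\exp\Big(-\frac{\|\xi\|^2}{2}\Big)\,\E_0[\Lambda\mid\text{transcript},p,\xi]
\ge\exp\Big(-\frac{\|(I-\theta A_p)\xi\|^2}{2}-3\zeta\|\xi\|^2-\frac{17\|\xi\|^4}{D}\Big).
\end{equation}

Next, $\sum_\iota A_\iota A_\iota^\top=U^\top WW^\top U\preceq(1+\zeta)I$. So the bound of Lemma \ref{le:resolvent} holds for a fraction at least $0.99$ of the vectors $p$. For such a $p$, substitute $\xi'=(I-\theta A_p)\xi$. The Jacobian is $1$, because $A_p$ is strictly lower triangular. The ball $\|\xi'\|^2\le100N$ has standard normal measure at least $0.99$. On this ball $\|\xi\|^2\le R_0$, so $\|P_Nu\|^2\le\tau/4$ and the two error terms in \eqref{square} sum to at most $0.01$. Therefore
\[
\E_0\big[\Lambda\,\mathbf 1_{\{\|P_Nu\|^2\le\tau/4\}}\mid\text{transcript}\big]\ge0.99^2\exp(-0.01)\ge0.97 .
\]
Integrating over the transcripts in $\mathcal T$ that satisfy \eqref{regular} gives the lower bound $0.97(\Pb_0(\mathcal T)-0.01)\ge\Pb_0(\mathcal T)-0.04$.
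\end{pf}

We now build the objectives from arbitrary symmetric matrices $B_{ia}$, $(i,a)\in\mathcal I$, with $\|B_{ia}\|\le7$. Let $Y=(y,(y_{ia})_{(i,a)\in\mathcal I})$ be a vector with $1+kM$ blocks in $\R^D$. Let $Z_1,\dots,Z_k$ be vectors of the same shape. Let $\mathcal X$ be the Euclidean subspace of all $X=(Y,Z_1,\dots,Z_k)$ such that
\begin{equation}\label{subspace}
\text{the block $(i,a)$ of $Z_i$ equals }\tfrac aM\,y_{ia}\qquad\text{for all }(i,a)\in\mathcal I .
\end{equation}
Our variable is $x=(z,X)\in\R^{m-1}\times\mathcal X$. Define two quadratic maps into $\R^{m-1}$ by
\[
Q(X)=\Big(\|Y\|^2-\sum_i\|Z_i\|^2,\ 2\ip{Z_1}{Y},\dots,2\ip{Z_k}{Y}\Big),\qquad
\Phi(z)=2z_1z-\|z\|^2e_1 .
\]
The map $\Phi$ satisfies $\|\Phi(z)\|=\|z\|^2$ and doubles the angle with $e_1$, so it is onto. For $Y\ne0$ and $s_i=\ip{Z_i}{Y}/\|Y\|^2$, direct expansion gives
\begin{equation}\label{defect}
\|X\|^4-\|Q(X)\|^2=4\|Y\|^2\sum_i\|Z_i-s_iY\|^2 .
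\end{equation}
In particular, $\|Q(X)\|\le\|X\|^2$ for all $X$. Put
\[
\kappa=\frac\tau{m^2},\qquad\Gamma=\frac{1000}{\tau},\qquad\epsilon=\frac{\kappa}{56M^2\Gamma},\qquad\rho=\epsilon\kappa=\frac{\tau^3}{56000\,m^4M^2},
\]
and define
\[
R(X)=\Gamma\sum_i\Big\|y-\sum_ay_{ia}\Big\|^2+(2+2\tau)\|y\|^2-\frac1{\sqrt k}\sum_{i,a}\ip{y_{ia}}{B_{ia}y_{ia}}+\kappa\|X\|^2 .
\]
Let $c_1,\dots,c_m\in\R^{m-1}$ be the vertices of a regular simplex with centre $0$ and inradius $1$. Then $\|c_j\|=m-1$, and $\max_j\ip{c_j}{\omega}\ge\|\omega\|$ for every $\omega$. Finally, put $\omega(x)=Q(X)-\Phi(z)$ and
\begin{equation}\label{forms}
f_j(x)=\ip{c_j}{\omega(x)}+\tfrac12\big(\|X\|^2-\|z\|^2\big)+\epsilon R(X),\qquad j\in\Xi_m .
\end{equation}
For $M\ge k$ we have $\epsilon|R(X)|\le\epsilon(2M\Gamma+11)\|X\|^2\le\frac12\|X\|^2$. So the $f_j$ are quadratic forms with $|f_j(x)|\le m\|x\|^2$.

\begin{lemma}\label{le:gadget}
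(a) If $\sigma_D(B_p)\ge2+4\tau$ for some $p\in\mathcal P$, then there is $x^*\ne0$ with $f_j(x^*)\le-\frac\rho2\|x^*\|^2$ for all $j$.

(b) Suppose that the block $y$ of $x$ satisfies
\begin{equation}\label{blind}
\ip{y}{B_{p'}y}\le(2+\tau)\|y\|^2\qquad\text{for all }p'\in\mathcal P .
\end{equation}
Then $E=\max_jf_j(x)$ satisfies $\|x\|^2\le4E/\rho$ and $\min_jf_j(x)\ge-(2m-1)E$.
\end{lemma}
\begin{pf}
(a) Let $p$ correspond to $(a_1,\dots,a_k)$, and let $y$ be a unit eigenvector for $\sigma_D(B_p)$. Put $y_{ia}=y$ if $a=a_i$ and $y_{ia}=0$ otherwise. Put $Z_i=(a_i/M)Y$. Then $X\in\mathcal X$ and $\|X\|^2\le m^2$, so
\[
R(X)\le-2\tau+\kappa\|X\|^2\le-\kappa\|X\|^2 .
\]
Choose $z$ with $\Phi(z)=Q(X)$. By \eqref{defect}, $\|z\|=\|X\|$. Thus $x^*=(z,X)$ satisfies $f_j(x^*)=\epsilon R(X)\le-\frac\rho2\|x^*\|^2$.

(b) We first prove that
\begin{equation}\label{coercive}
\tfrac12\big(\|X\|^2-\|Q(X)\|\big)+\epsilon R(X)\ge\tfrac\rho2\|X\|^2 .
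\end{equation}

Case 1. Let $\|Y\|^2\le\kappa\|X\|^2/14$. Then $R(X)\ge\kappa\|X\|^2-7\|Y\|^2\ge\frac\kappa2\|X\|^2$, which gives \eqref{coercive}.

Case 2. Let $\|Y\|^2>\kappa\|X\|^2/14$. Choose $a_i\in\Xi_M$ nearest to $Ms_i$, and let $p'\in\mathcal P$ correspond to $(a_1,\dots,a_k)$. Then $|a-Ms_i|\ge|a-a_i|/2$ for all $a\in\Xi_M$. Put
\[
V_1=\sum_{i,a}(a-a_i)^2\|y_{ia}\|^2,\qquad V=V_1+\sum_i\Big\|y-\sum_ay_{ia}\Big\|^2 .
\]
By \eqref{defect} and \eqref{subspace},
\begin{equation}\label{variance}
\tfrac12\big(\|X\|^2-\|Q(X)\|\big)\ge\frac{\|Y\|^2}{\|X\|^2}\sum_i\|Z_i-s_iY\|^2\ge\frac{\kappa}{14}\cdot\frac{V_1}{4M^2}=\epsilon\Gamma V_1 .
\end{equation}
Put $r_{ia_i}=y_{ia_i}-y$, and $r_{ia}=y_{ia}$ for $a\ne a_i$. The Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{a\ne a_i}y_{ia}\Big\|^2\le4\sum_a(a-a_i)^2\|y_{ia}\|^2 ,
\]
and hence $\sum_{i,a}\|r_{ia}\|^2\le9V$. Using $\|B_{ia}\|\le7$ and then \eqref{blind}, we get
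\[
\frac1{\sqrt k}\sum_{i,a}\ip{y_{ia}}{B_{ia}y_{ia}}\le\ip{y}{B_{p'}y}+42\|y\|\sqrt V+63V\le\big(2+\tfrac32\tau\big)\|y\|^2+\Gamma V .
\]
Thus $\Gamma V_1+R(X)\ge\kappa\|X\|^2$. With \eqref{variance}, this proves \eqref{coercive}.

Write $\omega=\omega(x)$. Since $\|z\|^2\le\|Q(X)\|+\|\omega\|$, formulas \eqref{forms} and \eqref{coercive} give
\[
f_j(x)\ge\ip{c_j}{\omega}-\tfrac12\|\omega\|+\tfrac\rho2\|X\|^2 .
\]
Taking the maximum over $j$ yields $\|\omega\|+\rho\|X\|^2\le2E$. Therefore $\|x\|^2\le2\|X\|^2+\|\omega\|\le4E/\rho$, and $f_j(x)\ge-(m-\frac12)\|\omega\|\ge-(2m-1)E$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:lower}]
Fix a $C^\infty$ function $\chi\ge0$ with $\chi(t)=0$ for $t\le1$ and $\chi(t)=2mt$ for $t\ge4$. The family consists of the problems
\[
F_j(x)=\big(f_j(x)+\chi(\|x\|^2)\big)/L,\qquad j\in\Xi_m,
\]
for all choices of symmetric matrices with $\|B_{ia}\|\le7$. The level set of $x_0=0$ lies in the ball of radius $2$, where $LF_j\ge-4m$. The second and third derivatives of $LF_j$ are bounded in operator norm in terms of $m$ alone. So (A1) and (A2) hold for a suitable $L=L(m)$.

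Take $M=\lfloor c\,\delta^{-1/2}\ln^{-3}(1/\delta)\rfloor$. For small $\delta$ we have $\ell\le k\ln(1/\delta)$. So a small $c=c(m)$ ensures
\begin{equation}\label{rho}
\rho\ge16mL\delta .
\end{equation}
The dimension is at most $m+m(1+kM)D\le C_mM^{4m-4}\le\delta^{-2m}$.

Fix the seed of the algorithm. An extended query can be answered from the products of the $B_{ia}$ with the blocks $y_{ia}$ of its two arguments. After Gram--Schmidt orthogonalization, this takes at most $2kM$ probes. In case (i), we add one probe for the block $y$ of the output. Padding with further probes if needed, we obtain a strategy of length $N=2kM\lfloor T\rfloor+1$. If the constant in the definition of $T$ is small enough, then $N\le10^{-5}(M/2)^k$. On matrices outside the family, we cut the simulation off after $\lfloor T\rfloor$ queries and complete it arbitrarily.

Consider the event of Lemma \ref{le:spike}, on which the problem belongs to the family. Under $\Pb_0$, every $y$ satisfies \eqref{blind}. By Lemma \ref{le:gadget}(b), $\max_jF_j(x)>0$ for all $x\ne0$, so $x_0$ is Pareto optimal. Under $\Pb_1$, Lemma \ref{le:gadget}(a) applies. Scale $x^*$ so that $\|x^*\|=\delta/2$. By \eqref{rho},
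\begin{equation}\label{better}
F(x^*)\le-2m\delta^3e .
\end{equation}
Since $F$ is homogeneous quadratic on the unit ball, $x_0$ is then a strict saddle point that is not $\delta$-optimal.

(i) By Lemmas \ref{le:spike} and \ref{le:hide}, with $\Pb_1$-probability at least $0.95$, the above event occurs and $\|P_Nu\|^2\le\tau/4$. The block $y$ of the output $x$ lies in the range of $P_N$. Hence, for all $p'\in\mathcal P$,
\[
\ip{y}{B_{p'}y}=\ip{y}{G_{p'}y}+\theta\ip{p}{p'}\ip{u}{y}^2\le(2+\tau)\|y\|^2 .
\]
Suppose that $F(x)\le\delta^3e$. Then Lemma \ref{le:gadget}(b) applies with $E\le L\delta^3$. With \eqref{rho}, it gives $\|x\|\le\delta/2$ and $F(x)\ge-(2m-1)\delta^3e$. By \eqref{better}, $\|x^*-x\|\le\delta$ and $F(x^*)\le F(x)-\delta^3e$. So $x$ is not $\delta$-optimal. This holds for every seed, and Fubini's theorem yields one problem of the family on which the algorithm fails with probability at least $0.9$.

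(ii) Suppose that the error probability is at most $1/3$ on all problems of the two kinds. Let $\mathcal T$ be the event that the answer is ``optimal''. Averaging over the seed, we have $\Pb_0(\mathcal T)\ge0.99\cdot\frac23=0.66$ and $\Pb_1(\mathcal T)\le\frac13+0.01$. But Lemma \ref{le:hide} gives $\Pb_1(\mathcal T)\ge0.62$, a contradiction.
\end{pf}

\head{Remark 5.1} Theorem \ref{th:lower} places no restriction on memory, search directions or trial points. It covers the max-type and average-type algorithms of \cite{PZY}, with any random perturbations or restarts added. Part (i) needs a comparison with $F(x_0)$, since otherwise one could minimize a single objective and ignore the others. Part (ii) involves no such comparison.

\head{Remark 5.2} The obstacle is the lack of full Hessians. If they are available, one may omit Step 1 and take $S=\R^n$ and $\widehat H_i=\nabla^2F_i(x_k)$. By \eqref{taylor}, a $\delta$-optimal point is then found with $O(\delta^{-3})$ evaluations for every $m$; compare \cite{CGT}.

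\section{Conclusion}

For a fixed number $m$ of objectives satisfying (A1) and (A2), gradients and memory suffice to reach approximate local weak Pareto optimality with a number of queries that is polylogarithmic in the dimension. For $m\ge4$, the best exponent of $1/\delta$ in such a bound lies between $(m-3)/2$ and $m/2$ for testing one point. It lies between $(m-3)/2$ and $m/2+3$ for finding a $\delta$-optimal point in the initial level set. In particular, no choice of memory or nonmonotone line search gives such a bound with an exponent independent of $m$.

We have not determined the additive constants in these exponents, and our lower bound does not cover $m=2$ or $m=3$. A numerically stable version of Algorithm 3.1 also remains to be found.

\end{document}
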